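# Optimal Regret and Violation in Constrained First-Price Auctions with Unknown Uplift Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an auto-bidder in repeated first-price auctions that must learn both the causal uplift of an impression and the highest competing bid (HoB), subject to a budget or a return-on-spend (RoS) target. For this model, Hu et al. (2026) obtain RoS regret and violation $\widetilde O(\sqrt T)$ and $\widetilde O(T^{3/4})$ when the HoB is revealed, and $\widetilde O(T^{2/3})$ and $\widetilde O(T^{5/6})$ under win/loss feedback. We determine the whole regret–violation frontier up to logarithmic factors. For fixed dimension $d$, it is the same under both kinds of feedback. At regret level $R$, the smallest violation is linear in $T$ when $R$ is below $\sqrt T$, of order $T/\sqrt R$ when $R$ lies between $\sqrt T$ and $T^{2/3}$, and zero thereafter under a Slater condition. In particular, win/loss feedback suffices for the pairs $(\sqrt T,T^{3/4})$ and $(T^{2/3},T^{2/3})$, with no Slater condition. When the HoB is revealed, our bounds are also optimal in $d$, and we obtain the minimax budget regret $\widetilde O(\sqrt{dT})$ uniformly over all budgets.

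## 1. Introduction

Most display impressions are now sold through first-price auctions, and advertisers usually leave the bidding to automated agents. The advertiser sets a budget or a return target, and the agent prices each impression. The return that matters is the uplift: the outcome with the ad minus the outcome without it. An auction reveals only one of these two outcomes.

This makes a return target harder to manage than a budget. Spending is recorded exactly, but uplift can be measured only by losing some auctions. A bidder that wins every valuable impression cannot tell whether it is meeting its target, and a bidder that loses on purpose gives up value.

Hu et al. (2026) formulate this problem with jointly linear uplift and HoB models and give sublinear guarantees. They prove no lower bound on violation, and their rates worsen under win/loss feedback. We ask which combinations of regret and violation are attainable, and whether the weaker feedback has to cost anything.

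**Our Contributions.** We make three contributions, summarized in Table 1.

- **Better RoS guarantees from binary feedback.** For each $R\in[\sqrt{dT},d^{1/3}T^{2/3}]$, we attain regret $\widetilde O(R)$ and violation $\widetilde O(T\sqrt{d/R})$ without a Slater condition. At $R=\sqrt{dT}$ this lowers both known exponents of $T$. It also improves on the guarantee previously known under full information.
- **A matching frontier.** Every algorithm with regret $R$ and violation $V$ satisfies $R+V=\Omega(T/\sqrt R)$, and regret $o(\sqrt{dT})$ forces $V=\Omega(T)$. Both bounds hold even when the HoB distribution is known. Under full information, we match them in $d$ and $T$.
- **Optimal budget regret.** Under full information, we reduce regret from $\widetilde O(d\sqrt T)$ to $O(\sqrt{dT}\log T)$ and remove the requirement $B=\Theta(T)$. Under binary feedback, we reduce the factor $d^{2/3}$ to $d^{1/3}$.

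**Table 1.** Leading terms in $T$, without logarithms. Pairs are (regret, violation), and $\Lambda$ is of the order of the inverse Slater margin.

| Setting | Hu et al. (2026) | This paper |
|---|---|---|
| Budget, full | $d\sqrt T$ for $B=\Theta(T)$ | $\sqrt{dT}$ for every $B$ |
| Budget, binary, $B=\Theta(T)$ | $d^{2/3}T^{2/3}$ | $d^{1/3}T^{2/3}$ |
| RoS, full | $(\Lambda d\sqrt T,\ d^{1/2}T^{3/4})$ | $(\Lambda\sqrt{dT},\ d^{-1/4}T^{3/4})$ or $(\Lambda T^{2/3},\ 0)$ |
| RoS, binary | $(\Lambda d^{2/3}T^{2/3},\ d^{1/12}T^{5/6})$ | $(\sqrt{dT},\ d^{1/4}T^{3/4})$ or $(d^{1/3}T^{2/3},\ d^{1/3}T^{2/3})$ |

The table quotes the corollaries of Hu et al. Their abstract mentions the rate $\sqrt T$ for both regret and violation under full information. Theorem 5.5 shows that this pair is not attainable under an RoS constraint.

### 1.1. Related Work

**Learning in Auctions and Pricing:** Wen et al. (2025) study uplift-based bidding without constraints. They obtain regret $\widetilde O(d\sqrt T)$ for linear HoBs under full information and prove an $\Omega(\sqrt{dT})$ lower bound. Their sharper rates $\sqrt{dT}$ and $d^{1/3}T^{2/3}$ are for context-free HoBs. Our binary estimator uses uniform probes and residual bins, as do Fan et al. (2024), Tullii et al. (2024), and Hu et al. (2026) in various combinations. We take from Xu and Wang (2026) the idea of redirecting a well-sampled bin to a safer neighbor. Our version closes a bin after a fixed number of *losses*. This gives the multiplicative error bound needed for regret below $T^{2/3}$.

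**Online Learning with Constraints:** Dual mirror descent is standard for budgets and RoS targets (Balseiro et al. 2023, Feng et al. 2023), and optimistic virtual queues with tightening appear in Liu et al. (2021). We use both. With known values and win/loss feedback, Deng et al. (2025) obtain regret and violation $\widetilde O(T^{3/4})$ for arbitrary HoB distributions, and Aggarwal et al. (2025) prove a $T^{2/3}$ regret lower bound. Our $\sqrt T$ regret is paid for with violation larger than $T^{2/3}$. Square-root rates for both criteria are available when the constrained quantity is observed directly (Slivkins et al. 2024, Vijayan et al. 2025, Ben Yahmed 2026), which fails for uplift.

**Causal Measurement in Bandits:** Randomizing an action to cancel an unknown baseline is due to Greenewald et al. (2017) and Krishnamurthy et al. (2018). Carranza et al. (2023) combine treatment-effect regression with inverse gap weighting (Abe and Long 1999, Foster and Rakhlin 2020). Our bidding routine belongs to this family. It selects bids by a one-dimensional form of the reweighted spanner of Zhu et al. (2022) and updates by an online Newton step (Hazan et al. 2007). Simchi-Levi and Wang (2023) show that regret $R$ limits treatment-effect accuracy to order $R^{-1/2}$. Our first lower bound rests on the same conflict. It must also rule out algorithms that cancel an expected deficit by earning a large surplus on rare runs.

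### 1.2. Roadmap

Section 2 states the model. Section 3 treats HoB estimation, and Section 4 gives the algorithms. Section 5 contains the upper and lower bounds, and Section 6 concludes. All proofs are in the Electronic Companion.

## 2. Problem Formulation

*Notation.* We write $\Pi_I$ for projection onto an interval $I$, with $\Pi=\Pi_{[0,1]}$, and set $\iota=\log(10T^3)$. The symbols $C$ and $\lesssim$ involve constants that depend only on the parameters $L$ and $\kappa$ below. The notation $\widetilde O$ also hides logarithms. We assume $T\ge8^4d$, since otherwise the upper bounds are trivial.

We use the model of Hu et al. (2026). In round $t\le T$, the bidder sees $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$ and bids $b_t\in[0,1]$ against the HoB $m_t\in[0,1]$. Any discretization of bids is part of the algorithm. The potential outcomes satisfy $0\le v_{t,0}\le v_{t,1}\le1$. The bidder observes $o_t=\mathbf 1[b_t\ge m_t]$ and $Y_t=v_{t,o_t}$, and pays $c_t=o_tb_t$. This is *binary feedback*. Under *full information*, it also observes $m_t$.

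**Assumption 2.1 (Stochastic auctions).** The tuples $(x_t,v_{t,0},v_{t,1},m_t)$ are i.i.d. Given $x_t$, the potential outcomes are independent of $m_t$.

**Assumption 2.2 (Jointly linear model).** For unknown $\theta_*,\phi_*$ in the unit ball,
$$v_t:=\mathbb E[v_{t,1}-v_{t,0}\mid x_t]=\theta_*^\top x_t,\qquad m_t=\phi_*^\top x_t+\xi_t .$$
The noise $\xi_t$ has mean zero, is independent of $x_t$, and has an unknown $L$-Lipschitz CDF $G$, where $L\ge1$.

Both assumptions hold throughout. The win probability $F_t(b)=G(b-\phi_*^\top x_t)$ satisfies $F_t(0)=0$ and $F_t(1)=1$. Given the past, the context, and the bid,
$$\mathbb E\,o_t=F_t(b_t),\qquad \mathbb E\,Y_t=\mathbb E[v_{t,0}\mid x_t]+F_t(b_t)v_t. \tag{1}$$
For a shadow price $\rho\ge0$, define
$$\ell_t(b;\rho)=F_t(b)(v_t-\rho b),\qquad \Gamma_t(\rho)=\max_{b\in[0,1]}\ell_t(b;\rho)-\ell_t(b_t;\rho)\ge0 .$$
A stationary policy $\pi$ maps contexts to distributions over bids.

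*Budget benchmark and regret.* Total payment may never exceed $B\in(0,T]$. Let $\mathrm{OPT}^{\rm bgt}$ be the supremum of $\mathbb E\,\ell_t(\pi(x_t);1)$ over policies with expected payment at most $B/T$. If $\tau$ is the last round with a bid, then
$$\mathrm{Regret}^{\rm bgt}_T=T\,\mathrm{OPT}^{\rm bgt}-\mathbb E\sum_{t\le\tau}\ell_t(b_t;1).$$

*RoS benchmark, regret, and violation.* For a target $\kappa>0$, the value and slack of a bid are $r_t(b)=\ell_t(b;0)$ and $g_t(b)=\ell_t(b;\kappa)$. Let $r(\pi)$ and $g(\pi)$ be their means under $\pi$, and put
$$\mathrm{OPT}(\sigma)=\sup\{r(\pi):g(\pi)\ge\sigma\},\qquad W_T=\mathbb E\sum_t r_t(b_t),\qquad S_T=\mathbb E\sum_t g_t(b_t).$$
Then $\mathrm{Regret}^{\rm ros}_T=T\,\mathrm{OPT}(0)-W_T$ and $\mathrm{Viol}_T=[-S_T]_+$. The next assumption is used only where stated.

**Assumption 2.3 (Slater condition).** Some stationary policy has slack at least $\delta_S>0$.

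Suppose $0\le\sigma\le\delta_S$ and $g(\pi)\ge\sigma-\Delta$ with $\Delta>0$. Mixing in the Slater policy with weight $\Delta/(\Delta+\delta_S-\sigma)$ gives slack at least $\sigma$. Hence
$$\mathrm{OPT}(\sigma)\ge r(\pi)-\frac{\Delta}{\Delta+\delta_S-\sigma},\qquad\text{and in particular}\qquad \mathrm{OPT}(\sigma)\ge\mathrm{OPT}(0)-\frac{\sigma}{\delta_S}. \tag{2}$$

## 3. Learning the Competition under Full and Binary Feedback

Both estimators use ridge regression on a set $\mathcal P$ of rounds. For responses $y_i$, define
$$M_t=I+\sum_{i\in\mathcal P,\,i<t}x_ix_i^\top,\qquad \mathrm{rad}_t=(1+\sqrt{18\iota})\,\|x_t\|_{M_t^{-1}} .$$
The *ridge prediction* in round $t$ is $\Pi\big(x_t^\top M_t^{-1}\sum_{i\in\mathcal P,\,i<t}x_iy_i\big)$.

**Lemma 3.1 (Ridge predictions).** *Let $\mathcal P$ be determined by the contexts and by external coins. Given these, suppose the responses are independent, lie in $[-3,3]$, and have means $\psi^\top x_i$, where $\psi\in\{\theta_*,\phi_*\}$. Then, with probability at least $1-2Te^{-\iota}$, every prediction is within $\mathrm{rad}_t$ of $\psi^\top x_t$. Moreover, $\sum_{t\in\mathcal P}\mathrm{rad}_t^2\lesssim d\iota^2$ surely.*

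### 3.1. Full-Information HoB Feedback

Here we keep the estimator of Hu et al. Let $\widehat m_t$ be the ridge prediction from all past HoBs. Set $\widehat F_1=0$ and
$$\widehat F_t(b)=\frac1{t-1}\sum_{i<t}\mathbf 1[m_i-\widehat m_i\le b-\widehat m_t],\qquad \delta_t=\sup_{b\in[0,1]}|\widehat F_t(b)-F_t(b)| .$$

**Lemma 3.2 (Full-information error).** $\mathbb E\sum_t\delta_t^2\lesssim d\iota^2$.

### 3.2. Binary HoB Feedback and Bid Menus

Fix a resolution $s\in[T^{-1/2},1/8]$. Some rounds may be skipped according to independent coins. Any other round is a *probe* if $\mathrm{rad}_t>s$ and is *regular* otherwise, where $\mathcal P$ is the set of probes.

A probe takes one of three actions with equal probability: bid $0$, bid $1$, or bid uniformly on $[0,1]$. It records two responses,
$$3Y_t\big(\mathbf 1[\text{bid }1]-\mathbf 1[\text{bid }0]\big)\qquad\text{and}\qquad 3(1-o_t)\mathbf 1[\text{uniform bid}] .$$
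Their conditional means are $\theta_*^\top x_t$ and $\phi_*^\top x_t$. Let $\widetilde v_t$ and $\widehat m_t$ be the corresponding ridge predictions. Set $I_t=[\widetilde v_t-s,\widetilde v_t+s]\cap[0,1]$ and $\overline v_t=\max I_t$.

A regular round offers a finite *menu*. Each item $a$ has a submitted bid $b(a)$, a nominal price $\underline b(a)$, and a claimed win probability $f(a)$. All three are zero for the *null item*.

There is also one item for each integer $j$ with $|j|\le1/s+2$. It is *open* until it has lost $K=\lceil\iota/s^2\rceil$ auctions, and *closed* afterward. Let $N_j$ and $K_j$ count its past plays and losses while open. With $b_{t,j}=\Pi(\widehat m_t+js)$, define
$$b(j)=\begin{cases}b_{t,j}&\text{if open},\\ b_{t,j+2}&\text{if closed},\end{cases}\qquad \underline b(j)=b_{t,j-3},\qquad 1-f(j)=\left[\frac{(1-s)K_j-\iota/s}{\max\{N_j,1\}}\right]_+ .$$
Every item satisfies $0\le b(a)-\underline b(a)\le5s$. For the played item $a_t$, put
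$$\varepsilon_t=f(a_t)-F_t(b_t),\qquad w_t=\big[(1-4s)(1-F_t(b_t))-(1-f(a_t))\big]_+ .$$

**Lemma 3.3 (Binary menus).** *There are at most $Cd\iota^2/s^2$ probes. Under any rule for selecting items, there is an initial segment of "valid" rounds, with validity determined before the bid is drawn, that contains all rounds with probability at least $1-T^{-2}$. On valid regular rounds:*

1. *$v_t\in I_t$, and for every $b\in[0,1]$ some item has $f(a)\ge F_t(b)$ and $\underline b(a)\le b$.*
2. *$|\varepsilon_t|\le4Ls+w_t$.*
3. *$\mathbb E\sum_t w_t\lesssim\iota^2/s^2$, where the sum runs over these rounds.*

Part 3 contains no term of order $Ts$. Apart from a total of $\widetilde O(s^{-2})$, the menu understates the probability of losing by at most a factor $1-4s$. Bidding $1$ on a fraction $4s$ of the rounds will cancel this factor.

## 4. Uplift Learning and Constraint Control

### 4.1. Learning Uplift from Paired Bids

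By (1), a fair coin between two bids cancels the unknown baseline outcome, so no estimated propensity has to be inverted. The following routine accepts a finite menu with arbitrary known offsets $u(a)\in\mathbb R$. Its goal is to maximize $f(a)v_t+u(a)$.

**Algorithm 1 (Paired bidding).** The parameter is $\gamma>0$, and the initial state is $(\theta,A)=(0,I)$. Each call receives $x_t$, a closed interval $I_t\subseteq[0,1]$, and a menu with $f(a)\in[0,1]$.

1. Project $\theta$ in the norm $\|\cdot\|_A$ onto $\{\theta:\theta^\top x_t\in I_t\}$. Set $\widehat v_t=\theta^\top x_t$.
2. Let $a^-$ maximize $f(a)\widehat v_t+u(a)$. Let $D(a)\ge0$ be the shortfall of $a$ from this maximum, and let $h(a)=f(a)-f(a^-)$.
3. Let $a^+$ maximize $h(a)^2/(1+\gamma D(a))$. Set $h_t=h(a^+)$ and $p_t=1/(1+\gamma D(a^+))$.
4. Draw $Z_t=1,-1,0$ with probabilities $p_t/2,\ p_t/2,\ 1-p_t$. Play $a_t=a^+$ if $Z_t=1$, and $a_t=a^-$ otherwise.
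5. Set $z_t=|Z_t|h_tx_t$ and $y_t=2Z_t(Y_t-o_t\widehat v_t)$. Update $A\leftarrow A+z_tz_t^\top$ and then $\theta\leftarrow\theta+A^{-1}z_ty_t$.

Write $\mathrm{reg}_t=\max_a\{f(a)v_t+u(a)\}-f(a_t)v_t-u(a_t)$. As before, $\varepsilon_t=f(a_t)-F_t(b_t)$.

**Lemma 4.1 (Paired-bidding regret).** *Let $\mathcal T$ be an initial segment of the calls, with membership determined before $Z_t$ is drawn. Suppose that on $\mathcal T$ the interval $I_t$ contains $v_t$ and has length at most $\omega$. Then*
$$\mathbb E\sum_{t\in\mathcal T}\mathrm{reg}_t\le\frac{2T}\gamma+\gamma\Big(9d\iota+8\omega^2\,\mathbb E\sum_{t\in\mathcal T}\varepsilon_t^2\Big).$$

The bound does not depend on the offsets, so it tolerates unbounded dual variables. In addition, HoB errors enter only through their product with the value uncertainty $\omega$.

We call the routine in two ways.

- A *full-information call at price $\rho_t$* uses $\gamma=\sqrt{T/d}/\iota$ and $I_t=[0,1]$. Its items are the bids $b=i/(T\max\{1,\rho_t\})$ for $i=0,\dots,T$, with $f=\widehat F_t(b)$ and $u=-\rho_tb\widehat F_t(b)$.
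- A *binary call* uses $\gamma=s^{-2}$, together with the menu and interval of Section 3.2.

Define
$$\mathcal R(s)=Ts^2+d\iota^2/s^2,\qquad \mathcal V(s)=Ts+d\iota^2/s^2 .$$

**Lemma 4.2 (Two instantiations).** *(a) Over full-information calls at any prices $\rho_t\ge0$ chosen before bidding, $\mathbb E\sum_t\Gamma_t(\rho_t)\lesssim\iota\sqrt{dT}$.*

*(b) Over valid binary calls with any offsets, $\mathbb E\sum_t\mathrm{reg}_t\lesssim\mathcal R(s)$ and $\mathbb E\sum_t|\varepsilon_t|\lesssim\mathcal V(s)$.*

### 4.2. Bidding Algorithms and Constraint Updates

*Budget constraint.* The step size below grows as the budget shrinks. Under full information this is safe because bids never exceed the inverse shadow price.

**Algorithm 2 (Budget pacing).** Set $\eta=\sqrt T/B$ and $\mu_1=T/B$. While total spend is at most $B-1/\eta$:

1. Set $\rho_t=1+\mu_t$.
2. Under full information, make a call at price $\rho_t$. Under binary feedback, probe if required, and otherwise make a binary call with $u(a)=-\rho_tf(a)\underline b(a)$.
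3. Set $\mu_{t+1}=\Pi_{[\eta,\,T/B]}\big(\mu_te^{-\eta(B/T-c_t)}\big)$.

*RoS constraint.* Both RoS algorithms take a safety margin $\sigma\in[0,1]$. The first needs only binary feedback.

**Algorithm 3 (RoS with forced wins).** Set $\eta=1/(Ts^2)$ and $\lambda_1=0$. In each round:

1. With probability $4s$, bid $1$ and skip the round, leaving every state unchanged.
2. Otherwise, if the round is a probe, perform it and set $f_t=\overline g_t=1$.
3. If the round is regular, make a binary call with $u(a)=\lambda_tf(a)(\overline v_t-\kappa\underline b(a))$. Set $f_t=f(a_t)$ and $\overline g_t=f_t(\overline v_t-\kappa\underline b(a_t))$.
4. Unless the round was skipped, set $\lambda_{t+1}=[\lambda_t-\eta(\overline g_t-\sigma)]_+$.

The second algorithm uses full information. It measures total slack directly with a holdout group, which avoids a factor of $\sqrt d$.

**Algorithm 4 (RoS with holdouts).** The inputs are $R\in[1,T]$ and $\Lambda\ge1$. Set $\alpha=R/T$, $\eta=\sqrt R/(2(2+\kappa)^2T)$, and $\lambda_1=1/T$. In each round:

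1. Draw $H_t\sim\mathrm{Bern}(\alpha)$. If $H_t=1$, bid $0$. Otherwise make a full-information call at price $\rho_t=\kappa\lambda_t/(1+\lambda_t)$.
2. Set $\widehat g_t=(1-H_t/\alpha)Y_t-\kappa c_t$ and $\lambda_{t+1}=\min\{\Lambda,\ \lambda_te^{-\eta(\widehat g_t-\sigma+R^{-1/2})}\}$.

## 5. Regret Guarantees and Lower Bounds

### 5.1. Regret under a Budget Constraint

**Theorem 5.1 (Budget regret).** *Under full information, for every $B\in(0,T]$, Algorithm 2 respects the budget and*
$$\mathrm{Regret}^{\rm bgt}_T\lesssim\sqrt{dT}\log T .$$
*Under binary feedback, for $B\in[\sqrt T,T]$ and $s=(d/T)^{1/3}$, it respects the budget and has regret $\widetilde O\big((T/B)\,d^{1/3}T^{2/3}\big)$.*

*Proof sketch.* Regret splits into Lagrangian gaps, which Lemma 4.2 controls, and a pacing term of order $\sqrt T(1+\max_t\mu_tc_t)$. Under full information, $\mu_tc_t\le1$ for every budget. Section EC.3.1 gives the full proof.

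### 5.2. Regret and Violation under an RoS Constraint

**Theorem 5.2 (RoS under binary feedback).** *Let $s\in[T^{-1/2},1/8]$. Suppose some policy has slack at least $\sigma$, which is always true for $\sigma=0$. Then Algorithm 3 satisfies*
$$T\,\mathrm{OPT}(\sigma)-W_T\le C\,\mathcal R(s),\qquad S_T\ge T\sigma-C\,\mathcal V(s).$$

**Theorem 5.3 (RoS under full information).** *Suppose Assumption 2.3 holds, $\Lambda\ge2/\delta_S$, and $\sigma\le1/(2\Lambda)$. Then Algorithm 4 satisfies*
$$T\,\mathrm{OPT}(\sigma)-W_T\le C\Lambda\big(R+\iota\sqrt{dT}\big),\qquad S_T\ge T\sigma-C\Big(R+\iota\sqrt{dT}+\frac{T\log(\Lambda T)}{\sqrt R}\Big).$$

*Proof sketch.* For Theorem 5.2, a drift argument shows that the *claimed* allocations are nearly optimal and nearly feasible. Forced wins and Lemma 3.3(3) turn claimed value into actual value, so every error of order $Ts$ falls on the constraint. For Theorem 5.3, the slack estimate $\widehat g_t$ is unbiased with second moment $O(T/R)$. The shift $R^{-1/2}$ moves the cost of this noise from regret to violation. The full proofs are in Sections EC.3.2 and EC.3.3.

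**Corollary 5.4 (RoS rates).**

*(a) Under either feedback and without Assumption 2.3, for each $R\in[\sqrt{dT},d^{1/3}T^{2/3}]$ one can attain regret $\widetilde O(R)$ and violation $\widetilde O(T\sqrt{d/R})$.*

*(b) Under either feedback, if Assumption 2.3 holds with $\delta_S\ge C\iota^2(d/T)^{1/3}$, one can attain zero violation and regret $\widetilde O(d^{1/3}T^{2/3}/\delta_S)$.*

*(c) Under full information and Assumption 2.3, with $\Lambda\ge2/\delta_S$ known, for each $R\in[\sqrt{dT},T^{2/3}]$ one can attain regret $\widetilde O(\Lambda R)$ and violation $\widetilde O(T/\sqrt R)$. One can also attain zero violation with regret $\widetilde O(\Lambda(\sqrt{dT}+T^{2/3}))$.*

Only the zero-violation tunings need a known bound on $L$.

### 5.3. Lower Bounds and the Frontier

Let $\mathcal M$ be the class of RoS instances with $\kappa=1$, $L=4$, and $\delta_S=1/32$.

**Theorem 5.5 (Lower bounds).** *Allow the algorithm full information and knowledge of the context and HoB distributions. Suppose it has regret at most $R\ge1$ and violation at most $V$ on every instance in $\mathcal M$.*

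*(a) If $d\ge2$, then $V\ge T/(200\sqrt R)-5R$.*

*(b) If $d\ge3$ and $T\ge d^2$, then $V\ge T/50-5R\sqrt{T/d}$.*

*(c) For $d,T$ as in (b), every budget algorithm has regret at least $\sqrt{dT}/200$ on some instance with $B=T$ and $L=8$.*

Part (c) is the rate of Wen et al. (2025). We include it only to confirm that it holds within the present model.

*Proof sketch.* In (a), one instance makes it optimal to win every auction, so the algorithm can afford only $O(R)$ losses. It then cannot detect a drop in uplift of order $R^{-1/2}$. After the drop, the efficient response is to buy fewer impressions of a type with frequency of order $R^{-1/2}$. This type is too rare to supply a compensating surplus on a few runs. In (b), a fixed surplus must be spent on contexts whose small values differ by order $\sqrt{d/T}$. Section EC.3.4 gives the full proof.

Let $V^*(R)$ be the smallest worst-case violation on $\mathcal M$ among algorithms with worst-case regret at most $R$. Write $\ll$ for "smaller by a suitable polylogarithmic factor."

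**Corollary 5.6 (The frontier).** *Under full information, for $d\ge3$ and $T\ge d^3$,*
$$V^*(R)=\begin{cases}\Theta(T),&1\le R\ll\sqrt{dT},\\[2pt] \widetilde\Theta(T/\sqrt R),&\sqrt{dT}\ll R\ll T^{2/3},\\[2pt] 0,&T^{2/3}\ll R.\end{cases}$$
*For each fixed $d\ge3$, the same holds under binary feedback.*

## 6. Conclusion

With unknown uplift, meeting an RoS target costs regret of order $T^{2/3}$, even if the competition is known. Lower regret $R$ is available at violation of order $T/\sqrt R$, down to $R\approx\sqrt{dT}$. Observing the HoB changes none of these exponents of $T$. Operationally, the number of auctions that the advertiser is willing to lose determines how accurately the target can be enforced.

The optimal dependence on $d$ under binary feedback remains open. In particular, our violation bounds there differ by a factor of $\sqrt d$. As in Hu et al., the RoS guarantees concern expected slack.

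---

# Electronic Companion

## EC.1. Auxiliary Estimation Results

We use the elliptical-potential bound (Abbasi-Yadkori et al. 2011, Lemma 11). If $\|z_t\|_2\le1$ and $A_t=I+\sum_{i<t}z_iz_i^\top$, then
$$\sum_{t\le T}\|z_t\|^2_{A_t^{-1}}\le2d\log(1+T). \tag{3}$$

### EC.1.1. Proof of Lemma 3.1

Condition on all contexts and external coins, which fixes $\mathcal P$ and every $M_t$. Before clipping, the prediction error is
$$\sum_{i\in\mathcal P,\,i<t}(x_t^\top M_t^{-1}x_i)(y_i-\psi^\top x_i)-x_t^\top M_t^{-1}\psi .$$
The last term is at most $\|x_t\|_{M_t^{-1}}$ in absolute value. The squared coefficients in the sum add up to at most $\|x_t\|_{M_t^{-1}}^2$. By Hoeffding's inequality, the sum exceeds $\sqrt{18\iota}\,\|x_t\|_{M_t^{-1}}$ in absolute value with probability at most $2e^{-\iota}$. Clipping cannot increase the error because $\psi^\top x_t\in[0,1]$. A union bound gives the first claim, and (3) gives the second. ∎

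### EC.1.2. Proof of Lemma 3.2

Given the past and $x_i$, the indicator $\mathbf 1[m_i-\widehat m_i\le z]$ has mean $G(z+\widehat m_i-\phi_*^\top x_i)$. Apply the Azuma–Hoeffding inequality for each $t$ and each $z$ in a grid of mesh $1/T$ on $[-1,1]$. Extend to all $z\in[-1,1]$ by monotonicity and the Lipschitz property. Together with Lemma 3.1, this shows that with probability at least $1-T^{-2}$, for all $t\ge2$,
$$\delta_t\le L\,\mathrm{rad}_t+\frac L{t-1}\sum_{i<t}\mathrm{rad}_i+\sqrt{\frac\iota{t-1}}+\frac LT .$$
Square and sum, using Hardy's inequality $\sum_n(\frac1n\sum_{i\le n}a_i)^2\le4\sum_na_n^2$ and $\sum_t\mathrm{rad}_t^2\lesssim d\iota^2$. The first round and the failure event contribute at most $2$ in expectation. ∎

### EC.1.3. Proof of Lemma 3.3

The probe set depends only on the contexts and skipping coins, so Lemma 3.1 applies. Every probe has $\mathrm{rad}_t>s$, which gives the bound on their number.

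*Validity.* Write $l_t=1-F_t(b_t)$. Let $P_j$ be the sum of $l_t$ over past open plays of item $j$. For $z=\pm s$, the process $\exp(zK_j-(e^z-1)P_j)$ is a nonnegative supermartingale. Use Ville's inequality with $e^s-1\le s/(1-s)$ and $1-e^{-s}\ge s(1-s)$. With probability at least $1-2e^{-\iota}$, at all times,
$$(1-s)K_j\le P_j+\iota/s,\qquad K_j\ge(1-s)P_j-\iota/s. \tag{4}$$
Call round $t$ valid if both ridge bounds, and (4) for every $j$, hold before the bid in each round up to $t$. There are at most $3/s\le3T$ indices $j$. Hence some round is invalid with probability at most $10Te^{-\iota}=T^{-2}$.

Fix a valid regular round. Then $v_t\in I_t$ and $|\widehat m_t-\phi_*^\top x_t|\le s$. Put $\overline G_j=1-G(js)$, which is nonincreasing in $j$. Clipping a bid does not change its win probability, so
$$\overline G_{j+1}\le1-F_t(b_{t,j})\le\overline G_{j-1},\qquad N_j\overline G_{j+1}\le P_j\le N_j\overline G_{j-1}. \tag{5}$$
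By (4) and (5),
$$1-f(j)\le\overline G_{j-1}. \tag{6}$$

*Part 1.* Given $b$, let $j$ be the smallest integer with $(j-1)s\ge b-\phi_*^\top x_t$. Then $|j|\le1/s+2$, and (6) gives $f(j)\ge G((j-1)s)\ge F_t(b)$. Also $\widehat m_t+(j-3)s\le\phi_*^\top x_t+(j-2)s<b$, so $\underline b(j)\le b$.

*Part 2.* The null item has $\varepsilon_t=w_t=0$. If item $j$ is played, then $\varepsilon_t=l_t-(1-f(j))\le4s+w_t$. By (5), $l_t\ge\overline G_{j+3}$ whether the item is open or closed. Thus $-\varepsilon_t\le\overline G_{j-1}-\overline G_{j+3}\le4Ls$.

*Part 3.* Suppose the played item $j$ is closed. Then $\iota/s\le sK_j$, so (4) gives $K_j\ge\frac{1-s}{1+s}P_j\ge(1-2s)P_j$. Therefore
$$1-f(j)\ge(1-2s)K_j/N_j\ge(1-4s)\overline G_{j+1}.$$
The submitted bid is $b_{t,j+2}$, so $l_t\le\overline G_{j+1}$ and $w_t=0$.

Suppose instead that $j$ is open, and write $n=\max\{N_j,1\}$. By (4) and (5),
$$1-f(j)\ge(1-2s)\overline G_{j+1}-\frac{2\iota}{sn},$$
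which is trivial when $N_j=0$. Since $\overline G_{j+1}\le l_t\le\overline G_{j-1}$ and $1-1/z\le\log z$,
$$w_t\le l_t-\overline G_{j+1}+\frac{2\iota}{sn}\le\Big(l_t+\frac1T\Big)\log\frac{\overline G_{j-1}+1/T}{\overline G_{j+1}+1/T}+\frac{2\iota}{sn}.$$
At the end of the horizon, $\mathbb EP_j=\mathbb EK_j\le K$. The logarithms are deterministic and nonnegative, and their sum over $j$ telescopes to at most $2\log(1+T)$. Hence
$$\mathbb E\sum_tw_t\le2(K+1)\log(1+T)+\frac3s\cdot\frac{2\iota}s(2+\log T)\lesssim\frac{\iota^2}{s^2}.\qquad∎$$

## EC.2. Auxiliary Online-Learning Results

### EC.2.1. Proof of Lemma 4.1

Fix $t\in\mathcal T$, and let $\mathbb E_t$ condition on everything before $Z_t$ is drawn. Put $e_t=v_t-\widehat v_t$ and $Q_t=p_th_t^2e_t^2$. Note that $|e_t|\le\omega$.

*Regret in terms of $Q_t$.* The true score of item $a$ exceeds that of $a^-$ by $h(a)e_t-D(a)$. The choice of $a^+$ gives $h(a)^2\le p_th_t^2(1+\gamma D(a))$. By the AM–GM inequality,
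$$h(a)e_t-D(a)\le\sqrt{Q_t(1+\gamma D(a))}-D(a)\le\frac{\gamma Q_t}4+\frac1\gamma .$$
The expected loss of the played item relative to $a^-$ is
$$\frac{p_t}2\big(D(a^+)-h_te_t\big)\le\frac1{2\gamma}+\frac{\sqrt{Q_t}}2\le\frac3{4\gamma}+\frac{\gamma Q_t}4 .$$
Adding the two bounds gives
$$\mathbb E_t\,\mathrm{reg}_t\le2/\gamma+\gamma Q_t/2. \tag{7}$$

*The sum of $Q_t$.* Let $\Phi=\|\theta-\theta_*\|_A^2$, which starts at most $1$. Step 1 projects onto a convex set containing $\theta_*$, so it does not increase $\Phi$. Step 5 changes $\Phi$ by
$$\big(z_t^\top(\theta-\theta_*)\big)^2+2y_tz_t^\top(\theta-\theta_*)+y_t^2\|z_t\|^2_{(A+z_tz_t^\top)^{-1}}, \tag{8}$$
where $z_t^\top(\theta-\theta_*)=-|Z_t|h_te_t$.

Let $\varepsilon^\pm=f(a^\pm)-F_t(b(a^\pm))$ and $\zeta=\varepsilon^--\varepsilon^+$. By (1), the baseline cancels:
$$\mathbb E_t[y_t\mid Z_t\ne0]=\big(F_t(b(a^+))-F_t(b(a^-))\big)e_t=(h_t+\zeta)e_t .$$
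The first two terms of (8) therefore have conditional mean
$$p_te_t^2(-h_t^2-2h_t\zeta)\le-\tfrac12Q_t+2\omega^2p_t\zeta^2 .$$
Each of $a^\pm$ is played with probability at least $p_t/2$, so $p_t\zeta^2\le4\,\mathbb E_t\varepsilon_t^2$. Since $|y_t|\le2$, the last terms of (8) sum to at most $8d\log(1+T)$ by (3). As $\Phi\ge0$, summing over $\mathcal T$ gives
$$\tfrac12\mathbb E\sum_{\mathcal T}Q_t\le9d\iota+8\omega^2\,\mathbb E\sum_{\mathcal T}\varepsilon_t^2 .$$
Substituting into (7) proves the lemma. ∎

### EC.2.2. Proof of Lemma 4.2

(a) Some maximizer $b^*$ of $\ell_t(\cdot;\rho_t)$ has $\rho_tb^*\le v_t$, so it lies in the range covered by the menu. Rounding it up to the next item loses at most $1/T$. Every item has $|v_t-\rho_tb|\le1$, so its score $fv_t+u$ is within $\delta_t$ of $\ell_t(b;\rho_t)$. Thus
$$\Gamma_t(\rho_t)\le\mathrm{reg}_t+2\delta_t+1/T .$$
Lemmas 3.2 and 4.1 give $\mathbb E\sum\mathrm{reg}_t\lesssim T/\gamma+\gamma d\iota^2=2\iota\sqrt{dT}$. The Cauchy–Schwarz inequality gives $\mathbb E\sum\delta_t\lesssim\iota\sqrt{dT}$.

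(b) Lemma 3.3 and $w_t\le1$ give
$$\mathbb E\sum|\varepsilon_t|\lesssim Ts+\iota^2/s^2,\qquad \mathbb E\sum\varepsilon_t^2\lesssim Ts^2+\iota^2/s^2 .$$
Apply Lemma 4.1 with $\omega=2s$ and $\gamma=s^{-2}$. ∎

### EC.2.3. Entropic Updates

Let $\mathcal D(\nu,\nu')=\nu\log(\nu/\nu')-\nu+\nu'\ge0$. We use the following standard bound.

**Lemma EC.1.** *Let $J\subseteq[0,\infty)$ be a closed interval containing $\nu_1>0$. Let $\nu_{t+1}=\Pi_J(\nu_te^{-\eta y_t})$ with $\eta y_t\ge-1$. For every $\nu\in J$ and every $n$,*
$$\sum_{t\le n}(\nu_t-\nu)y_t\le\frac{\mathcal D(\nu,\nu_1)}\eta+\eta\sum_{t\le n}\nu_ty_t^2 .$$

*Proof.* Projection moves the second argument of $\mathcal D$ toward $\nu$, so it cannot increase $\mathcal D$. Using $e^z\le1+z+z^2$ for $z\le1$,
$$\mathcal D(\nu,\nu_{t+1})-\mathcal D(\nu,\nu_t)\le\eta\nu y_t+\nu_t(e^{-\eta y_t}-1)\le\eta(\nu-\nu_t)y_t+\eta^2\nu_ty_t^2 .$$
Sum over $t$. ∎

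## EC.3. Proofs of the Main Theorems

### EC.3.1. Proof of Theorem 5.1

Every bid is at most $1/\eta$. Under full information this follows from $b_t\le1/\rho_t$ and $\mu_t\ge\eta$. Under binary feedback it follows from $B\ge\sqrt T$. The stopping rule therefore ensures $\sum_{t\le\tau}c_t\le B$.

For every $\mu\ge0$, weak duality gives $\mathrm{OPT}^{\rm bgt}\le\mathbb E\max_b\ell_t(b;1+\mu)+\mu B/T$. Both $\mu_t$ and the event $\{t\le\tau\}$ are independent of $x_t$, and $\mathrm{OPT}^{\rm bgt}\le1$. With $y_t=B/T-c_t$, it follows that
$$\mathrm{Regret}^{\rm bgt}_T\le\mathbb E\sum_{t\le\tau}\Gamma_t(\rho_t)+\mathbb E\Big[\sum_{t\le\tau}\mu_ty_t+T-\tau\Big]. \tag{9}$$

*Pacing.* Apply Lemma EC.1 on each sample path. Take $\nu=\eta$ if $\tau=T$. Take $\nu=T/B$ if $\tau<T$, in which case spend exceeds $B-B/\sqrt T$. In both cases,
$$\nu\sum_{t\le\tau}y_t+T-\tau\le\sqrt T .$$
Since $\nu\le\mu_1$, we have $\mathcal D(\nu,\mu_1)/\eta\le\mu_1/\eta=\sqrt T$. Finally, $y_t^2\le(B/T)^2+c_t^2$ and $\eta B=\sqrt T$ give
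$$\eta\sum_{t\le\tau}\mu_ty_t^2\le\sqrt T\big(1+\max_t\mu_tc_t\big).$$
The bracket in (9) is thus at most $\sqrt T(3+\max_t\mu_tc_t)$. The maximum is at most $1$ under full information and at most $T/B$ under binary feedback.

*Learning.* Because $\Gamma_t\ge0$, we may bound the first term of (9) by letting the algorithm run to round $T$ without stopping. Lemma 4.2(a) then proves the full-information claim.

On a valid binary call, apply Lemma 3.3(1) to a maximizer with $\rho_tb^*\le v_t$. The best menu score is then at least $\max_b\ell_t(b;\rho_t)$. The played score exceeds $\ell_t(b_t;\rho_t)$ by
$$\varepsilon_t(v_t-\rho_tb_t)+\rho_tf(a_t)\big(b_t-\underline b(a_t)\big)\le\rho_t(|\varepsilon_t|+5s).$$
On probes and invalid rounds, $\Gamma_t\le1+\rho_t$. Since $\rho_t\le2T/B$, Lemmas 3.3 and 4.2(b) give $\mathbb E\sum\Gamma_t\lesssim(T/B)\mathcal V(s)$. Substitute $s=(d/T)^{1/3}$. ∎

### EC.3.2. Proof of Theorem 5.2

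Let $\mathcal N$ be the set of rounds that are not skipped, and put $\beta=1-4s\ge1/2$.

*Step 1: claimed performance.* For $t\in\mathcal N$, define
$$\Delta_t=\max_b\{r_t(b)+\lambda_tg_t(b)\}-(v_tf_t+\lambda_t\overline g_t).$$
We bound it in three cases.

- On a probe, $\Delta_t\le0$.
- On a valid regular round, item $a$ has score $f(a)[v_t+\lambda_t(\overline v_t-\kappa\underline b(a))]$. A bid $b$ has objective $F_t(b)[v_t+\lambda_t(v_t-\kappa b)]$. If its bracket is negative, the null item scores at least as much. Otherwise the item from Lemma 3.3(1) does. Hence $\Delta_t\le\mathrm{reg}_t$.
- On an invalid round, $\Delta_t\lesssim T$ because $\lambda_t\le(1+\kappa)\eta T\le(1+\kappa)T$. These rounds contribute $O(1)$ in expectation.

Lemma 4.2(b) now gives $\mathbb E\sum_{\mathcal N}\Delta_t\lesssim\mathcal R(s)$.

The multiplier $\lambda_t$, the context $x_t$, and the skipping coin are independent. Therefore
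$$\mathbb E\sum_{\mathcal N}\max_b\{r_t(b)+\lambda_tg_t(b)\}\ge\beta T\,\mathrm{OPT}(\sigma)+\sigma\,\mathbb E\sum_{\mathcal N}\lambda_t .$$
Since $|\overline g_t-\sigma|\le1+\kappa$, squaring the dual update and summing gives
$$\sum_{\mathcal N}\lambda_t(\overline g_t-\sigma)\le-\frac{\lambda_{T+1}^2}{2\eta}+\frac{(1+\kappa)^2\eta T}2 .$$
As $\eta T=s^{-2}$, these three bounds combine to
$$\beta T\,\mathrm{OPT}(\sigma)-\mathbb E\sum_{\mathcal N}v_tf_t+\frac{\mathbb E\lambda_{T+1}^2}{2\eta}\le C\mathcal R(s). \tag{10}$$

*Step 2: actual value.* Set $w_t=1$ on probes and invalid rounds. Lemma 3.3 gives $\mathbb E\sum_{\mathcal N}w_t\lesssim\mathcal R(s)$. For every $t\in\mathcal N$,
$$\beta(1-F_t(b_t))\le1-f_t+w_t .$$
Multiply by $v_t$ and sum over $\mathcal N$. Skipped rounds are always won, and $\mathbb E\sum_{\mathcal N}v_t=\beta T\,\mathbb Ev_1$. Hence
$$\beta\,(T\,\mathbb Ev_1-W_T)\le\beta T\,\mathbb Ev_1-\mathbb E\sum_{\mathcal N}v_tf_t+C\mathcal R(s).$$
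Thus $\mathbb E\sum_{\mathcal N}v_tf_t\le\beta W_T+C\mathcal R(s)$. Substituting into (10) and dividing by $\beta$ proves the first claim.

*Step 3: actual slack.* The dual update gives $\sum_{\mathcal N}(\sigma-\overline g_t)\le\lambda_{T+1}/\eta$. By (10), $\mathbb E\lambda_{T+1}^2\le2\eta(T+C\mathcal R(s))$. Jensen's inequality then yields
$$\mathbb E\sum_{\mathcal N}(\sigma-\overline g_t)\le s\sqrt{2T(T+C\mathcal R(s))}\lesssim Ts+\mathcal R(s)\lesssim\mathcal V(s).$$
On a valid regular round,
$$\overline g_t-g_t(b_t)=f_t\big[\overline v_t-v_t+\kappa(b_t-\underline b(a_t))\big]+\varepsilon_t(v_t-\kappa b_t)\le(2+5\kappa)s+(1+\kappa)|\varepsilon_t| .$$
On probes and invalid rounds, this difference is at most $1+\kappa$. On skipped rounds, whose expected number is $4sT$, we have $\sigma-g_t(b_t)\le1+\kappa$. Summing and using Lemmas 3.3 and 4.2(b) gives $T\sigma-S_T\lesssim\mathcal V(s)$. ∎

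### EC.3.3. Proofs of Theorem 5.3 and Corollary 5.4

*Proof of Theorem 5.3.* By (1), $H_tY_t/\alpha$ has conditional mean $\mathbb E[v_{t,0}\mid x_t]$. Hence $\widehat g_t$ and $g_t(b_t)$ have the same mean given the past.

Put $y_t=\widehat g_t-\sigma+R^{-1/2}$. Then $|y_t|\le1/\alpha$ on holdouts, and $|y_t|\le2+\kappa$ otherwise. It follows that $\eta|y_t|\le1$ and
$$\eta\,\mathbb E[y_t^2\mid\text{past}]\le\frac{2(2+\kappa)^2\eta}\alpha=R^{-1/2}.$$
Take expectations in Lemma EC.1. The quadratic term is at most $R^{-1/2}\,\mathbb E\sum\lambda_t$, which cancels the same quantity on the left. For $\nu\in[0,\Lambda]$, we obtain
$$\mathbb E\sum_t\lambda_t(g_t(b_t)-\sigma)\le\nu\Big(S_T-T\sigma+\frac T{\sqrt R}\Big)+\frac{CT}{\sqrt R}\mathcal D(\nu,1/T).$$

Next, $r_t+\lambda_tg_t=(1+\lambda_t)\ell_t(\cdot;\rho_t)$ and $1+\lambda_t\le2\Lambda$. Each holdout has $\Gamma_t(\rho_t)\le1$, and there are $R$ holdouts in expectation. Weak duality and Lemma 4.2(a) give
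$$T\,\mathrm{OPT}(\sigma)-W_T\le C\Lambda(R+\iota\sqrt{dT})+\nu\Big(S_T-T\sigma+\frac T{\sqrt R}\Big)+\frac{CT}{\sqrt R}\mathcal D(\nu,1/T). \tag{11}$$
Taking $\nu=0$ proves the first claim, since $\mathcal D(0,1/T)=1/T$.

For the second claim, suppose $\Delta:=\sigma-S_T/T>0$. Average the algorithm's bidding rules over rounds and histories. Since $x_t$ is independent of the past, this gives a stationary policy with value $W_T/T$ and slack $\sigma-\Delta$. We have $\delta_S-\sigma\ge3/(2\Lambda)$, so (2) bounds the left side of (11) below by $-\frac23\Lambda T\Delta$. Take $\nu=\Lambda$ and use $\mathcal D(\Lambda,1/T)\le\Lambda\log(\Lambda T)$. Then
$$\tfrac13\Lambda T\Delta\lesssim\Lambda\Big(R+\iota\sqrt{dT}+\frac{T\log(\Lambda T)}{\sqrt R}\Big).\qquad∎$$

*Proof of Corollary 5.4.* (a) Use Theorem 5.2 with $\sigma=0$ and $s=\sqrt{d/R}$, which lies in $[(d/T)^{1/3},(d/T)^{1/4}]\subseteq[T^{-1/2},1/8]$. In this range, $Ts^2\le R=d/s^2\le Ts$.

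(b) Use $s=(d/T)^{1/3}$ and $\sigma=C\mathcal V(s)/T$, with the constant from Theorem 5.2. By hypothesis $\sigma\le\delta_S$, so $S_T\ge0$. By (2), the additional regret is at most $T\sigma/\delta_S$.

(c) The first claim is Theorem 5.3 with $\sigma=0$. For the second, take $R=T^{2/3}$ and let $T\sigma$ equal the error term in that theorem's slack bound. If $\sigma\le1/(2\Lambda)$, apply the theorem and (2). Otherwise always bid $0$, which has zero violation and regret at most $T\le2\Lambda T\sigma$. ∎

### EC.3.4. Proofs of Theorem 5.5 and Corollary 5.6

We use the bound $\mathrm{KL}(\mathrm{Bern}(a)\,\|\,\mathrm{Bern}(a'))\le(a-a')^2/(a'(1-a'))$. Let $\mathbf e_i$ denote the standard basis vectors.

In parts (a) and (b), $m_t$ is uniform on $[0,1/4]$ in every context. A bid with win probability $q$ has expected payment at least $q^2/4$, with equality for the bid $q/4$. For $\lambda>0$, its Lagrangian $r_t+\lambda g_t$ is therefore at most $(1+\lambda)v_tq-\lambda q^2/4$. On $[0,1]$ this quadratic is maximized at
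$$q_t^*=\min\{1,\ 2(1+\lambda)v_t/\lambda\}.$$
Write $q_t=F_t(b_t)$. If the policy that bids $q_t^*/4$ has slack zero, comparison with it gives
$$R+\lambda V\ge\frac\lambda4\,\mathbb E\sum_t(q_t-q_t^*)^2. \tag{12}$$
Each RoS instance below has a context with probability at least $1/2$ and value at least $1/4$. Bidding $1/8$ there and $0$ elsewhere gives slack at least $1/32$, as $\mathcal M$ requires.

*Proof of (a).* Let $p=1/(8\sqrt R)\le1/8$. The context is $\mathbf e_2$ with probability $p$ and $\mathbf e_1$ otherwise. Set $\phi_*=(\mathbf e_1+\mathbf e_2)/8$, $v_{t,1}=1$, and $v_{t,0}\sim\mathrm{Bern}(1-v_t)$. The value at $\mathbf e_2$ is $1/12$. The value at $\mathbf e_1$ is
$$\frac14+\frac p{6(1-p)}\quad\text{in instance 0},\qquad\frac14+\frac p{48(1-p)}\quad\text{in instance 1}.$$

In instance 0, always bidding $1/4$ wins every auction and has slack zero. Every value is at least $1/12$, so the number $N$ of lost auctions satisfies $\mathbb E_0N\le12R$.

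The observation laws differ only on losses at $\mathbf e_1$. The two values there lie in $[1/4,1/2]$ and differ by at most $p/6$, so each such loss contributes at most $p^2/6$ to the KL divergence. By the chain rule, the divergence between the two histories is at most $2Rp^2=1/32$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Define
$$X=\sum_t\mathbb E\big[(q_t-\tfrac12)^2\mid\text{past},\ x_t=\mathbf e_2\big]\in[0,T/4].$$
This is the same function of the history in both instances. Since $(q-\frac12)^2\ge\frac14-(1-q)$, we have $p\,\mathbb E_0X\ge pT/4-12R$. The total variation bound then gives
$$p\,\mathbb E_1X\ge3pT/16-12R .$$

In instance 1, take $\lambda=1/2$. Then $q^*=1$ at $\mathbf e_1$ and $q^*=1/2$ at $\mathbf e_2$. This policy has slack $p/48+p(1/24-1/16)=0$. By (12), $R+V/2\ge\frac18(3pT/16-12R)$, and so
$$V\ge\frac{3pT}{64}-5R\ge\frac T{200\sqrt R}-5R .$$

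*A common construction for (b) and (c).* Let $k=d-2\ge d/3$ and $\epsilon=\frac15\sqrt{k/T}\le1/320$. The context is $\mathbf e_d$ with probability $1/2$. Otherwise it is uniform on the $2k$ points $x^{i,\pm}=(\mathbf e_{d-1}\pm\mathbf e_i)/\sqrt2$, $i\le k$. For $\chi\in\{\pm1\}^k$, set
$$\theta_*=\sqrt2\,v^\circ\mathbf e_{d-1}+v^\bullet\mathbf e_d+\frac\epsilon{\sqrt2}\sum_{i\le k}\chi_i\mathbf e_i,\qquad \phi_*=\mathbb E[m_t]\,(\sqrt2\,\mathbf e_{d-1}+\mathbf e_d).$$
The value is $v^\circ\pm\chi_i\epsilon/2$ at $x^{i,\pm}$ and $v^\bullet$ at $\mathbf e_d$. Since $k\epsilon^2\le1/25$, both vectors lie in the unit ball for the choices below. With $U_t$ uniform on $[0,1]$, let $v_{t,0}=\mathbf 1[U_t\le\frac14]$ and $v_{t,1}=\mathbf 1[U_t\le\frac14+v_t]$.

Suppose $\chi$ and $\chi'$ differ only in coordinate $i$. Their observation laws differ only at $x^{i,\pm}$, by KL divergence at most $6\epsilon^2$ per visit. The total divergence is at most $6\epsilon^2T/(2k)=3/25$, so the total variation distance is at most $1/4$.

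Let $\psi_\chi(x,b)\ge0$ be any loss such that $\psi_\chi+\psi_{\chi'}\ge a$ at $x^{i,\pm}$ for every such pair and every bid. Since $x_t$ is independent of the past, the two expected losses at $x^{i,\pm}$ in round $t$ add up to at least $\frac1{2k}\cdot\frac{3a}4$. Sum over $i$ and $t$, and average over $\chi$. Some $\chi$ then satisfies
$$\mathbb E_\chi\sum_t\psi_\chi(x_t,b_t)\ge3aT/16. \tag{13}$$

*Proof of (b).* Take $v^\circ=\epsilon/2$, $v^\bullet=3/8-\epsilon/2$, and $\lambda=2\epsilon/(1-2\epsilon)$. Then $q_t^*=\min\{1,v_t/\epsilon\}$. This policy wins surely at $\mathbf e_d$ and at the points of value $\epsilon$, and never wins at the points of value $0$. Its slack is $\frac12(v^\bullet-\frac14)+\frac14(\epsilon-\frac14)=0$.

Flipping $\chi_i$ exchanges $q^*=0$ and $q^*=1$ at $x^{i,\pm}$. Hence the loss $(q_t-q_t^*)^2$ satisfies (13) with $a=1/2$. By (12), $R+\lambda V\ge3\lambda T/128$. Divide by $\lambda$ and use $1/\lambda\le1/(2\epsilon)\le5\sqrt{T/d}$.

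*Proof of (c).* Take $v^\circ=1/2$ and $v^\bullet=0$. In every context, let the HoB have the $8$-Lipschitz CDF
$$F(b)=2b\ \text{ on }[0,\tfrac14],\qquad F(b)=\frac1{4-8b}\ \text{ on }[\tfrac14,\tfrac38].$$
Then $F(b)(\frac12-b)\le\frac18$ for all $b$, with equality at $b=1/4$ and $b=3/8$. The budget $B=T$ never binds.

At values $\frac12+\frac\epsilon2$ and $\frac12-\frac\epsilon2$, the optimal surpluses are at least $\frac18+\frac\epsilon2$ and $\frac18-\frac\epsilon4$, respectively. The two surpluses of any single bid add up to at most $\frac14$. Thus one-round regret satisfies (13) with $a=\epsilon/4$, and total regret is at least $3\epsilon T/64\ge\sqrt{dT}/200$. ∎

*Proof of Corollary 5.6.* The lower bounds in the first two regimes are Theorem 5.5(b) and (a), respectively. Always bidding $1$ has nonpositive regret and violation at most $T$, which gives the upper bound in the first regime. The remaining upper bounds follow from Corollary 5.4, with $R$ reduced by a polylogarithmic factor. Use part (c) with $\Lambda=64$ under full information, and parts (a) and (b) under binary feedback. ∎
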